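# THE COST OF ONE CERTIFIED DESCENT STEP – A FOUR-THIRDS LAW IN SIMULATION OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic trust region method STRONG relies on a hypothesis test to decide whether to move to a new solution. This paper determines how many observations one such move requires. Suppose that there are $p$ decision variables and that the errors are independent and normal, with standard deviation at most $\sigma$. Suppose also that the Hessian has norm at most $\beta$, the current gradient has norm at least $\varepsilon$, and $n_0=\sigma^2\beta^2/\varepsilon^4\ge1$. If the type I error must stay below a fixed $\alpha\le1/8$ without relying on a Hessian bound, the minimax number of observations is of order $n_0p^{4/3}$. This rises to $n_0p^2$ for procedures that never sample farther away than they step. If the test may rely on the bound $\kappa\beta$ with $\kappa\ge1$, the order is $n_0p\min\{\kappa,p^{1/3}\}$. The dependence on $\alpha$ is also determined. A tuning-free version keeps the exponent $4/3$ and, under the assumptions of STRONG, its almost sure convergence guarantee.

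## 1 INTRODUCTION

This paper asks how many simulation runs are needed to find a better solution and to certify that it is better. The setting is the unconstrained problem

$$\min_{x\in\mathbb R^p} g(x), \tag{1}$$

where $g$ is observed only through the output $G(x)=g(x)+\sigma_xZ$. Throughout the paper:

1. every observation uses a new standard normal $Z$, independent of the past, so common random numbers are not used, and
2. $\sigma_x$ is unknown and $\sup_x\sigma_x<\infty$.

Chang, Hong, and Wan (2007) proposed STRONG for this problem. When its local model fails, STRONG calls a sub-algorithm that adds observations until a candidate passes a reduction test with a prescribed type I error. Their Theorem 3 states that a satisfactory step eventually appears at every nonstationary point, but it does not say how long this takes. They stress that the method needs no human input, and they suggest that it can be made efficient in high dimensions. We determine how efficient any procedure for the sub-algorithm's task can be.

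Let the Hessian have norm at most $\beta$, let the current gradient have norm at least $\varepsilon$, and let $\sigma_x\le\sigma$. A steepest descent step then reduces $g$ by order $\varepsilon^2/\beta$. Detecting that reduction takes on the order of

$$n_0=\sigma^2\beta^2/\varepsilon^4$$

observations, and we use $n_0$ as the unit of cost.

There are two familiar strategies. The first estimates the gradient to constant relative accuracy and then tests the step. With random design directions, the estimate costs order $n_0p^2$. The second tries a random direction. Its reduction is $p$ times smaller, so the test costs order $n_0p^2$.

Neither strategy is optimal. In a random subspace of dimension $q$, the design can be run for order $n_0pq$ observations and the test for order $n_0p^2/q^2$. These balance at $q=p^{1/3}$. Our main result is that no adaptive procedure improves on this balance. For $n_0\ge1$ and a fixed level $\alpha\le1/8$, we prove the following.

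1. A certificate that does not rely on a Hessian bound costs order $n_0p^{4/3}$.
2. A certificate that may rely on the bound $\kappa\beta$ costs order $n_0p\min\{\kappa,p^{1/3}\}$. Thus a bound supplied by the user improves the order only if it is accurate to within a factor $p^{1/3}$.
3. Without such a bound, the optimal cost requires sampling on the order of $p^{1/3}$ times farther away than the accepted step. Sampling no farther than the step raises the cost to order $n_0p^2$.

Section 2 reviews earlier work. Section 3 describes the procedures and states the theorems, including the dependence on $\alpha$. Section 4 gives the proofs, and Section 5 concludes.

## 2 TESTED STEPS IN TRUST REGION AND DIRECT SEARCH METHODS

### 2.1 Trust Region Methods

Chang, Hong, and Wan (2013) give a revised STRONG with convergence proofs. STORM (Chen, Menickelly, and Scheinberg 2018) and ASTRO-DF (Shashaani, Hashemi, and Pasupathy 2018) tie the sampling error to the trust region radius. Random subspace versions are studied by Cartis and Roberts (2023), Dzahini and Wild (2024), Chaudhry, Scheinberg, and Sun (2026), and Shashaani, Cartis, and Dzahini (2026). For the accuracy of gradient estimates, see Berahas et al. (2022) and Akhavan et al. (2024). Feng and Wang (2023) analyze the random orthogonal differences that we use.

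### 2.2 Direct Search Methods

Achddou, Cappé, and Garivier (2024) replicate each poll point until a sufficient decrease is established with high probability. Ding, Rinaldi, and Vicente (2025) apply a sequential test along random directions. Their test saves observations when the decrease is far from the acceptance threshold.

### 2.3 Comparisons with the Present Work

The present results differ from this literature in three ways.

1. Those papers analyze whole runs, particular estimators, or the test of a given candidate. We minimize the combined cost of finding and testing a candidate over all procedures.
2. We know of no earlier upper bound below order $n_0p^2$ for a certificate that needs no Hessian bound, and of no earlier matching lower bound.
3. In the standard trust region and direct search analyses, one radius governs both sampling and stepping. Theorem 2 gives the cost of keeping the two distances comparable.

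Several of our tools have precedents. Rajaraman et al. (2024) certify weakly correlated directions in ridge bandits and bound how fast the correlation can grow. Maiti, Xu, and Jamieson (2026) estimate the gradient norm of a linear response at a cost linear in the dimension. Lemma 5 is in the spirit of Arias-Castro, Candès, and Davenport (2013) and Shamir (2013). Lemma 6 uses change of measure, as in Kaufmann, Cappé, and Garivier (2016). Its narrow perturbations follow the idea behind the impossibility results of Donoho (1988) and Low (1997). Lemma 3 is a known form of Dvoretzky's theorem, and its proof follows Schechtman (1989).

## 3 CERTIFIED DESCENT IN A RANDOM SUBSPACE

A response is called *admissible* if it satisfies the two assumptions of STRONG.

**Assumption 1.** *The function $g$ is bounded below.*

**Assumption 2.** *The function $g$ is twice differentiable, with bounded gradient and bounded Hessian $H$.*

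Norms are Euclidean or operator norms. We place the current solution at the origin, take $0<\alpha\le1/8$, and write $\ell=\log(1/\alpha)$, so that $\ell>2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

A *procedure* chooses points sequentially, using earlier observations and its own randomization. It then either accepts a point $\hat x$ or reports failure. It has *budget* $N$ if it never takes more than $N$ observations.

**Definition 1.** *For $0<B\le\infty$, a procedure is $(B,\alpha)$-valid if*
$$P\{\text{it accepts a point }\hat x\text{ with }g(\hat x)\ge g(0)\}\le\alpha$$
*for every admissible $g$ with $\sup_x\|H(x)\|\le B$ and every bounded variance function.*

The case $B=\infty$ is the one relevant to STRONG, whose test uses no Hessian bound.

**Definition 2.** *The class $\mathcal G(\beta,\varepsilon,\sigma)$ consists of the admissible problems with $\sup_x\|H(x)\|\le\beta$, $\|\nabla g(0)\|\ge\varepsilon$ and $\sup_x\sigma_x\le\sigma$.*

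**Definition 3.** *$N_1(\kappa)$ is the smallest budget of a $(\kappa\beta,\alpha)$-valid procedure that accepts a point with probability at least $1/2$ on every problem in $\mathcal G(\beta,\varepsilon,\sigma)$.*

**Definition 4.** *A procedure is $\Lambda$-tied if, whenever it accepts $\hat x$, all its sampled points have norm at most $\Lambda\|\hat x\|$. The value $\Lambda=\infty$ imposes no restriction.*

**Definition 5.** *$N_2(\Lambda,\rho)$ is the smallest budget of an $(\infty,\alpha)$-valid, $\Lambda$-tied procedure that, on every problem in $\mathcal G(\beta,\varepsilon,\sigma)$, accepts a point with $g(0)-g(\hat x)\ge\rho\varepsilon^2/\beta$ with probability at least $1/2$.*

The procedures in Definitions 3 and 5 may be tuned to all the parameters. They must remain valid when the tuning is wrong, to the extent that Definition 1 requires.

### 3.1 Metamodel Construction

The inputs are a dimension $q\le p$, a sampling radius $r$ and a number of replications $m$.

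1. Draw a uniformly random orthonormal frame $e_1,\dots,e_q$ in $\mathbb R^p$, and let $E$ be its span.
2. Take $m$ observations at each of the points $\pm re_i$. Denote the averages by $\overline G(\pm re_i)$.
3. Set
$$\widehat\nabla=\sum_{i=1}^q\frac{\overline G(re_i)-\overline G(-re_i)}{2r}\,e_i,\qquad u=-\widehat\nabla/\|\widehat\nabla\|,$$
with $u=e_1$ if $\widehat\nabla=0$.

This uses $2qm$ observations. The target slope and the ideal sampling radius are

$$\tau=\frac{\varepsilon}{100}\sqrt{q/p},\qquad r_*=\frac{\varepsilon}{2000\beta}.$$

Notice that $r_*$ does not decrease with $p/q$, although $\tau$ does. No attempt is made to optimize constants.

### 3.2 Hypothesis Testing Scheme

Both tests below use $n\ge\ell+1$ new paired differences, with sample mean $\overline D$ and sample standard deviation $S$. A test with null value $\mu_0$ *passes* if

$$\sqrt n\,(\overline D-\mu_0)>4\sqrt\ell\,S. \tag{2}$$

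**Reduction test.** Set $\hat x=10r\sqrt{q/p}\;u$. Apply (2) to the differences $G(0)-G(\hat x)$, with a chosen null value $\mu_0=\delta\ge0$. Accept $\hat x$ if the test passes.

**Slope test** (for $B<\infty$). Set $\lambda=C_1\sqrt{(q+\ell)/p}$, with $C_1$ from Lemma 3, and set $s=\tau/(4\lambda B)$. Apply (2) to the differences $[G(-su)-G(su)]/2$, with $\mu_0=s\tau/2$. Accept $\hat x=\tau u/(4B)$ if the test passes.

### 3.3 Tuning-Free Sub-algorithm and Main Algorithm

The user supplies only $\alpha$, an arbitrary radius $\Delta_0>0$ and an arbitrary response unit $\delta_0>0$.

**Sub-algorithm.** In stage $i=1,2,\dots$, do the following for each integer $j$ with $(1+|j|)^2\le2^i$.

1. Set $\alpha_{ij}=\alpha/[2i^2(1+|j|)^2]$, $\ell_{ij}=\log(1/\alpha_{ij})$ and $M=\lceil2^i/(1+|j|)^2\rceil$.
2. Construct the metamodel with $q=\min\{p,\lceil(p\ell_{ij})^{1/3}\rceil\}$, $r=2^j\Delta_0$ and $m=pM$.
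3. Run the reduction test with $\ell_{ij}$ in place of $\ell$, with $n=1+\lceil M\ell_{ij}p^2/q^2\rceil$, and with null value $\delta_i=\delta_02^{-i}/p$. If the test passes, return $\hat x$ and stop.

**Main algorithm.** Choose $x^0$ and levels $\alpha_k\le1/8$ with $\sum_k\alpha_k<\infty$. Let $x^{k+1}$ be the point returned by the sub-algorithm with center $x^k$ and level $\alpha_k$.

### 3.4 Theoretical Performance

Define

$$\Phi(\kappa,\ell)=\ell+p\min\big\{(p\ell)^{1/3},\ (\kappa\ell)^{2/3}+\kappa\sqrt\ell\big\}.$$

In particular, $\Phi(\infty,\ell)=\ell+p^{4/3}\ell^{1/3}$.

**Theorem 1.** *For all $p\ge1$, $\alpha\le1/8$, $n_0\ge1$ and $1\le\kappa\le\infty$,*
$$N_1(\kappa)\asymp n_0\,\Phi(\kappa,\ell).$$

**Theorem 2.** *Let $\rho_0=1/80000$. For all $p\ge1$, $\alpha\le1/8$, $n_0\ge1$, $1\le\Lambda\le\infty$ and $0\le\rho\le\rho_0$,*
$$N_2(\Lambda,\rho)\asymp n_0\big[(\rho+\Lambda^{-2})\,p^2+\Phi(\infty,\ell)\big].$$
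*The lower bound holds for every $\rho\ge0$.*

**Theorem 3.** *The sub-algorithm is $(\infty,\alpha)$-valid. On $\mathcal G(\beta,\varepsilon,\sigma)$, its expected number of observations is at most $C\,\Gamma\,\Phi(\infty,\ell+\log\log\Gamma)$, where*
$$\Gamma=\big(2+|\log_2(\Delta_0\beta/\varepsilon)|\big)^2(1+n_0)+\delta_0\beta/\varepsilon^2 .$$

**Theorem 4.** *For every admissible problem, with probability one, either the main algorithm remains forever at a stationary point or $\|\nabla g(x^k)\|\to0$. With probability at least $1-\sum_k\alpha_k$, all its moves reduce $g$.*

Theorem 1 gives the price of certifying a step without help from the user. Table 1 lists its two extreme cases.

Table 1: Order of $N_1(\kappa)/n_0$.

| Hessian bound available | $\ell\le p$ | $p\le\ell\le p^2$ | $\ell\ge p^2$ |
|---|---|---|---|
| Exact ($\kappa=1$) | $p\,\ell^{2/3}$ | $p^{4/3}\ell^{1/3}$ | $\ell$ |
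| None ($\kappa=\infty$) | $p^{4/3}\ell^{1/3}$ | $p^{4/3}\ell^{1/3}$ | $\ell$ |

Theorem 2 bears on two features of STRONG. First, demanding a fixed fraction of the reduction $\varepsilon^2/\beta$ forces the cost up to order $n_0p^2$. Second, STRONG keeps its sampling region inside its trust region. Any procedure that does so and steps to the trust region boundary is 1-tied, and it has the same quadratic lower bound. Interior steps, or data retained from earlier and larger regions, correspond to larger $\Lambda$.

The cheap steps are not wasteful. For $\ell\le p^2$, Theorem 2 allows $\rho\asymp(\ell/p^2)^{1/3}$ at the optimal cost. The cost per unit of reduction is then of the same order as for $\rho=\rho_0$.

The lower bounds extend to expected sample sizes, by truncating a procedure at twice its worst-case mean. Hence Theorem 3 is optimal up to logarithmic factors when $n_0\ge1$ and $\delta_0\le\sigma$. Theorem 4 shows that the cheaper steps retain the convergence guarantee stated for STRONG.

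## 4 PROOFS

### 4.1 Upper Bounds

Define the odd part of the Taylor remainder by

$$h(x)=\tfrac12[g(x)-g(-x)]-\nabla g(0)\cdot x .$$

If the Hessian is bounded by $B$, then $\|\nabla h(x)\|\le B\|x\|$. Therefore

$$e\mapsto h(re)/r\ \text{ is odd and }Br\text{-Lipschitz on the unit ball.} \tag{3}$$

**Lemma 1.** *On $\mathcal G(\beta,\varepsilon,\sigma)$, if $r_*/2\le r\le r_*$ and $m\ge Cpn_0$, then $P\{u\cdot\nabla g(0)\le-\tau\}\ge0.92$.*

*Proof.* Let $y$ be the projection of $\nabla g(0)$ on $E$, and let $z=\widehat\nabla-y$. The coordinate of $z$ along $e_i$ is $h(re_i)/r$ plus centered noise of variance at most $\sigma^2/(2mr^2)$.

By Poincaré's inequality, a centered $L$-Lipschitz function on the unit sphere has second moment at most $L^2/(p-1)\le2L^2/p$. For an odd function, the last bound also holds when $p=1$. Thus (3) gives

$$\mathbb E\|z\|^2\le q\Big(\frac{2\beta^2r^2}{p}+\frac{\sigma^2}{2mr^2}\Big)\le10^{-6}\varepsilon^2\frac qp=\frac{\tau^2}{100}.$$

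Hence $P\{\|z\|>\tau/2\}\le0.04$.

For $t<1$, the squared projection of a fixed unit vector on $E$ is at most $tq/p$ with probability at most $(et)^{q/2}$ (Dasgupta and Gupta 2003, Lemma 2.2). Taking $t=4\cdot10^{-4}$ gives $P\{\|y\|<2\tau\}\le0.04$. Outside these two events,

$$-u\cdot\nabla g(0)=-u\cdot y\ge\|\widehat\nabla\|-\|z\|\ge\|y\|-2\|z\|\ge\tau.\qquad\square$$

**Lemma 2.** *Let the differences in (2) be independent $N(\mu,\sigma_D^2)$ variables, with $n\ge\ell+1$. If $\mu\le\mu_0$, the test passes with probability at most $\alpha/2$. If $\mu\ge\mu_0+\gamma$ with $\gamma>0$, and $n\ge C\ell\sigma_D^2/\gamma^2$, it passes with probability at least $0.98$.*

*Proof.* The case $\sigma_D=0$ is immediate. Otherwise put $d=n-1\ge\ell$. Since $\overline D$ and $S$ are independent, the probability of passing when $\mu\le\mu_0$ is at most

$$\mathbb E\,e^{-8\ell\chi_d^2/d}=(1+16\ell/d)^{-d/2}\le17^{-\ell/2}\le\alpha/2 .$$

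For the second claim, the events $S\le10\sigma_D$ and $\sqrt n\,|\overline D-\mu|\le10\sigma_D$ each have probability at least $0.99$. Together they imply (2). $\square$

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. If $F$ is odd and 1-Lipschitz on the unit sphere, then with probability at least $1-\alpha/2$, every unit vector $e\in E$ satisfies $|F(e)|\le C_1\sqrt{(q+\ell)/p}$.*

*Proof.* Since $|F|\le1$, we may assume $p\ge3$. Write $E=O\mathbb R^q$, where $O$ is a uniformly random orthogonal matrix. For unit vectors $y\in\mathbb R^q$, put $X_y=F(Oy)$.

Fix $y$ and $y'$, and condition on $z=O(y+y')/2$. Then $w=O(y-y')/2$ is uniform on the sphere of radius $\|y-y'\|/2$ in $z^\perp$. The increment $X_y-X_{y'}=F(z+w)-F(z-w)$ is odd and 2-Lipschitz in $w$. By concentration on the sphere, its sub-Gaussian norm is at most $C\|y-y'\|/\sqrt p$ (Vershynin 2018, Theorem 5.1.4).

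The entropy integral of the unit sphere of $\mathbb R^q$ is at most $C\sqrt q$. Dudley's tail inequality (Vershynin 2018, Theorem 8.1.6) therefore gives

$$\sup_{y,y'}|X_y-X_{y'}|\le C(\sqrt q+v)/\sqrt p$$

with probability at least $1-2e^{-v^2}$. Take $v^2=\ell+\log4$ and use $2X_y=X_y-X_{-y}$. $\square$

**Lemma 4.** *For real $q\in[1,p]$ and $\kappa\ge1$, let*
$$V(q)=\frac{\ell p^2}{q^2}\min\Big\{1,\frac{\kappa^2(q+\ell)}{p}\Big\}.$$
*Then $pq+V(q)\ge c\,\Phi(\kappa,\ell)$. Let $q_0$ be the minimum in the definition of $\Phi$. At $q=\min\{p,\lceil q_0\rceil\}$ we have $pq+V(q)\le C\,\Phi(\kappa,\ell)$.*

*Proof.* Always $V(q)\ge\ell$. The quantity $q+V(q)/p$ equals either $q+\ell p/q^2$ or $q+\kappa^2\ell/q+\kappa^2\ell^2/q^2$. The first expression is at least $(p\ell)^{1/3}$. The second is at least $\max\{\kappa\sqrt\ell,(\kappa\ell)^{2/3}\}$. This proves the lower bound.

At the stated $q$ we have $pq\le2pq_0$. If $q=p$, then $V(q)\le\ell$. Otherwise $q\ge q_0$, and substitution gives $V(q)\le2pq_0$. $\square$

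**Analysis of the reduction test.** By Lemma 2, for every admissible problem, the test accepts a point with reduction at most $\delta$ with probability at most $\alpha/2$.

Now assume the conditions of Lemma 1, and suppose that $u\cdot\nabla g(0)\le-\tau$. The step length lies in $[\tau/(4\beta),\tau/(2\beta)]$, so

$$g(0)-g(\hat x)\ge\tau\|\hat x\|-\tfrac12\beta\|\hat x\|^2\ge\frac{3\tau^2}{16\beta}.$$

Apply Lemma 2 with $\gamma=\tau^2/(16\beta)$. With overall probability at least $0.92\cdot0.98>0.9$, a point with reduction greater than $\delta$ is accepted, provided that

$$\frac{r_*}2\le r\le r_*,\qquad m\ge Cpn_0,\qquad n\ge\frac{Cn_0\ell p^2}{q^2},\qquad\delta\le\frac{\tau^2}{8\beta}=\rho_0\frac qp\frac{\varepsilon^2}\beta. \tag{4}$$

**Analysis of the slope test.** Let the Hessian be bounded by $B=\kappa\beta$. The differences have mean $\mu=-s\,u\cdot\nabla g(0)-h(su)$. By (3) and Lemma 3, with probability at least $1-\alpha/2$,

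$$|h(su)|\le\lambda Bs^2=s\tau/4 . \tag{5}$$

This holds however $u$ was selected within $E$.

If $u\cdot\nabla g(0)<-\tau/4$, Taylor's inequality gives $g(\hat x)<g(0)$. Otherwise (5) gives $\mu\le s\tau/2=\mu_0$, and the test passes with conditional probability at most $\alpha/2$. Hence the procedure is $(B,\alpha)$-valid.

If (5) holds and $u\cdot\nabla g(0)\le-\tau$, then $\mu\ge\mu_0+s\tau/4$. Under the conditions of Lemma 1, the procedure therefore accepts with probability at least $(0.92-1/16)\cdot0.98>1/2$ when

$$n\ge Cn_0\kappa^2\ell(q+\ell)p/q^2 .$$

**Upper bound in Theorem 1.** Take $r=r_*$ and $\delta=0$, and use the cheaper of the two tests. Since $n_0\ge1$, rounding and the requirement $n\ge\ell+1$ affect only the constants. The total cost is at most $Cn_0[pq+V(q)]$. Lemma 4 completes the proof. $\square$

**Upper bound in Theorem 2.** Use the reduction test with $r=r_*$, $\delta=\rho\varepsilon^2/\beta$ and

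$$q=\min\Big\{p,\ \big\lceil\max\{\rho p/\rho_0,\ p/\Lambda^2,\ (p\ell)^{1/3}\}\big\rceil\Big\}.$$

Choose $m$ and $n$ as in (4). The procedure is $\Lambda$-tied because $r/\|\hat x\|=\sqrt{p/q}/10\le\Lambda$. Its cost is at most $Cn_0(pq+\ell p^2/q^2)$, which has the claimed order. $\square$

### 4.2 Lower Bounds

Fix a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. Put $a_s(x)=\varphi(\|x\|/s)\,x$. Then $\|a_s(x)\|\le\min\{s,\|x\|\}$. The Hessian of $x\mapsto w\cdot a_s(x)$ has norm at most $C_\varphi\|w\|/s$, where $C_\varphi$ is an absolute constant. Let $b=4C_\varphi+50$.

Rescaling $x$ and the response does not change $n_0$, $\kappa$, $\Lambda$ or $\rho$. We may therefore assume $\beta=2b$ and $\varepsilon=1/2$, so that $n_0=64b^2\sigma^2$. We take $\sigma_x\equiv\sigma$ and consider the responses

$$g_\theta(x)=\sqrt{1+\|x\|^2}-1+\theta\cdot a_1(x).$$

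For $1/2\le\|\theta\|\le4$, these belong to $\mathcal G(\beta,\varepsilon,\sigma)$ and have Hessian bounded by $b$. Note that $g_\theta(0)=0$.

Write $U=\hat x/\|\hat x\|$. If $g_\theta(\hat x)<0$, then $\|\hat x\|<1$ and $\theta\cdot U<0$. Since $\sqrt{1+t^2}-1\ge t^2/3$ on $[0,1]$, it follows that

$$\|\hat x\|<3|\theta\cdot U|,\qquad-g_\theta(\hat x)\le\|\hat x\|\,|\theta\cdot U|\le3(\theta\cdot U)^2 . \tag{6}$$

Fix a procedure with budget $N$. We may assume $N\ge1$, because a procedure without observations that accepts with probability $1/2$ is invalid for a constant response. By adding observations at the origin, we may also assume that it samples exactly $N$ points $x_1,\dots,x_N$. Put

$$U_t=x_t/\|x_t\|,\qquad R_t=\min\Big\{1,\max_{k\le t}\|x_k\|\Big\},\qquad J=\frac N{\sigma^2p^2}.$$

We use the convention $0/0=0$, and we set $U=0$ if no point is accepted. The *transcript* consists of the procedure's randomization and all its observations. Its law under $g_\theta$ is denoted by $P_\theta$.

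The first lemma limits how well the procedure can align with the gradient.

**Lemma 5.** *There is a $\theta$ with $1/2\le\|\theta\|\le4$ such that*
$$\nu:=\frac1N\sum_{t=1}^N\mathbb E_\theta(\theta\cdot U_t)^2\le24\Big(\frac1p+J\Big)$$
*and*
$$P_\theta\big\{|\theta\cdot U|>14\,(p^{-1/2}+R_N\sqrt J)\big\}\le1/8. \tag{7}$$

*Proof.* Draw $\theta\sim N(0,I/p)$. Let $\mathcal F_t$ be generated by the randomization and the first $t$ observations. Apart from a known term, observation $t$ equals $\theta\cdot a+\sigma Z_t$, where $a=a_1(x_t)$ is $\mathcal F_{t-1}$-measurable and $\|a\|\le R_t$.

The posterior given $\mathcal F_t$ is therefore normal, with mean $\bar\theta_t$ and covariance $\Sigma_t\preceq I/p$. The means form a martingale starting at zero, and

$$\mathbb E\big[\|\bar\theta_t-\bar\theta_{t-1}\|^2\mid\mathcal F_{t-1}\big]=\frac{\|\Sigma_{t-1}a\|^2}{\sigma^2+a^T\Sigma_{t-1}a}\le\frac{R_t^2}{\sigma^2p^2}.$$

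The radius $R_t$ is $\mathcal F_{t-1}$-measurable and nondecreasing, and $\bar\theta_t=0$ when $R_t=0$. Hence $\mathbb E[\|\bar\theta_t\|^2/R_t^2]$ increases by at most $1/(\sigma^2p^2)$ per observation. For $t\le N$, this gives

$$\mathbb E\|\bar\theta_t\|^2\le\mathbb E\big[\|\bar\theta_t\|^2/R_t^2\big]\le J .$$

Conditioning on $\mathcal F_{t-1}$ and on $\mathcal F_N$, respectively, gives $\mathbb E(\theta\cdot U_t)^2\le1/p+J$ and $\mathbb E((\theta-\bar\theta_N)\cdot U)^2\le1/p$. Thus

$$W=p\big((\theta-\bar\theta_N)\cdot U\big)^2+\frac{\|\bar\theta_N\|^2}{JR_N^2}+\frac1N\sum_t\frac{(\theta\cdot U_t)^2}{1/p+J}$$

has mean at most 3.

We have $\mathbb E\|\theta\|^2=1$ and $\mathbb E\|\theta\|^4\le3$. The Paley–Zygmund and Markov inequalities give $P\{1/2\le\|\theta\|\le4\}\ge3/16-1/16=1/8$. Some $\theta$ in this range therefore satisfies $\mathbb E_\theta W\le24$. This gives the bound on $\nu$. It also gives $P_\theta\{W>196\}\le1/8$, which implies (7). $\square$

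The second lemma shows that a weakly aligned step is expensive to certify.

**Lemma 6.** *Let $1\le\kappa<\infty$, and let the procedure be $(\kappa\beta,\alpha)$-valid. Let $\|\theta\|\le4$ and $0<\eta\le4$, and define $\nu$ as in Lemma 5. Suppose that the event*
$$A=\{\hat x\text{ is accepted},\ g_\theta(\hat x)<0,\ |\theta\cdot U|\le\eta\}$$
*has $P_\theta(A)\ge1/4$. Then*
$$\ell\le C\frac N{\sigma^2}\Big(\eta^4+\frac\nu{\kappa^2}\Big). \tag{8}$$
*If $\ell\ge\ell_0$, where $\ell_0$ is an absolute constant, then also*
$$\ell\le C\frac N{\sigma^2}\,\eta^4\Big(1+\frac p{\kappa^2\ell}\Big). \tag{9}$$

*Proof.* **Step 1: responses on which the accepted step is wrong.** For $s>0$, define

$$d_s(x)=\sqrt{s^2+\|x\|^2}-s,\qquad\psi(x)=10\eta^2\big(1-e^{-d_s(x)/\eta}\big),$$

$$f_w(x)=g_\theta(x)+\psi(x)+w\cdot a_s(x).$$

We have $0\le\psi\le10\eta^2$ and $\|\nabla^2\psi\|\le10\eta/s+10$. The response $f_w$ is admissible, and $f_w(0)=0$. If

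$$\max\{\|w\|,\eta\}\le4\kappa s, \tag{10}$$

its Hessian is bounded by $b+(4C_\varphi+40)\kappa+10\le2b\kappa=\kappa\beta$.

Suppose that $A$ occurs and that $w\cdot U\ge|\theta\cdot U|$. We claim that $f_w(\hat x)\ge0$. Put $t=\|\hat x\|$. By (6), $t<3\eta$ and $g_\theta(\hat x)\ge-t|\theta\cdot U|$. There are two cases.

- If $t\le s/2$, then $w\cdot a_s(\hat x)=t\,w\cdot U\ge t|\theta\cdot U|$, and $\psi(\hat x)\ge0$.
- If $t>s/2$, then $w\cdot a_s(\hat x)\ge0$ and $d_s(\hat x)\ge t/5$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, we get $\psi(\hat x)\ge\eta t\ge t|\theta\cdot U|$.

The claim follows in both cases. Under (10), validity therefore implies

$$P_{f_w}\big(A\cap\{w\cdot U\ge|\theta\cdot U|\}\big)\le\alpha. \tag{11}$$

**Step 2: proof of (8).** Take $w=-\theta$ and $s=1/\kappa$. Then (10) holds, and (11) reads $P_{f_w}(A)\le\alpha$. By the chain rule for relative entropy,

$$\mathrm{KL}(P_\theta\,\|\,P_{f_w})=\frac1{2\sigma^2}\sum_t\mathbb E_\theta\big(\psi(x_t)-\theta\cdot a_s(x_t)\big)^2\le\frac N{\sigma^2}\big(100\eta^4+\nu s^2\big).$$

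By data processing, the left side is at least the relative entropy of Bernoulli$(1/4)$ with respect to Bernoulli$(\alpha)$. That quantity is at least $c\ell$ for $\alpha\le1/8$. This proves (8).

**Step 3: proof of (9).** Here the perturbation is random, and it points along the accepted step with a small but sufficient probability. Assume $\ell\ge256$, and set

$$v^2=8\eta^2/\ell,\qquad\bar w=2\eta+8v\sqrt p,\qquad s=\bar w/\kappa .$$

Then (10) holds whenever $\|w\|\le\bar w$. Let $Z_t$ be the standardized errors under $P_\theta$, and put $D_t(w)=\psi(x_t)+w\cdot a_s(x_t)$. The log likelihood ratio of $f_w$ to $g_\theta$ is

$$L(w)=\sum_t\Big[\frac{D_t(w)Z_t}\sigma-\frac{D_t(w)^2}{2\sigma^2}\Big].$$

For each fixed $w$ with $\|w\|\le\bar w$, inequality (11) gives

$$\alpha\ge\mathbb E_\theta\big[1_A\,1\{w\cdot U\ge\eta\}\,e^{L(w)}\big].$$

Integrate this against $N(0,v^2I)$ over $\|w\|\le\bar w$, and exchange the integrals. For each transcript in $A$, substitute $w=\xi+2\eta U$. The result is

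$$\alpha\ge\mathbb E\Big[1_A\,1\{\|w\|\le\bar w,\ w\cdot U\ge\eta\}\exp\Big(L(w)-\frac{2\eta\,\xi\cdot U+2\eta^2}{v^2}\Big)\Big], \tag{12}$$

where the transcript has law $P_\theta$, the vector $\xi\sim N(0,v^2I)$ is independent of it, and $w=\xi+2\eta U$.

We next bound $L(w)$ under this joint law. Put $\mathcal I=N(\eta^4+\eta^2s^2)/\sigma^2$, and define the martingale sums

$$Y_0=\sum_t\psi(x_t)Z_t/\sigma,\qquad Y=\sum_ta_s(x_t)Z_t/\sigma.$$

They satisfy $\mathbb EY_0^2\le100N\eta^4/\sigma^2$ and $\mathbb E\|Y\|^2\le Ns^2/\sigma^2$. For any vector $y$ determined by the transcript,

$$\mathbb E[(w\cdot y)^2\mid\text{transcript}]=v^2\|y\|^2+4\eta^2(U\cdot y)^2\le5\eta^2\|y\|^2 .$$

Apply this with $y=Y$ and with $y=a_s(x_t)$. Since $L(w)=Y_0+w\cdot Y-\sum_tD_t(w)^2/(2\sigma^2)$, we obtain

$$\mathbb E|L(w)|\le13\sqrt{\mathcal I}+100\,\mathcal I\le113(1+\mathcal I).$$

By Markov's inequality, the three events

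$$|\xi\cdot U|>\eta,\qquad\|\xi\|>8v\sqrt p,\qquad|L(w)|>32\cdot113(1+\mathcal I)$$

have probabilities at most $1/32$, $1/64$ and $1/32$. With probability at least $1/8$, the event $A$ occurs and none of these does. In that case both indicators in (12) equal one, and $(2\eta\,\xi\cdot U+2\eta^2)/v^2\le\ell/2$. Hence

$$e^{-\ell}\ge\tfrac18\exp\big(-\ell/2-C(1+\mathcal I)\big).$$

For $\ell\ge\ell_0$, this gives $\ell\le C\mathcal I$. Finally, $s^2\le C\eta^2(1+p/\ell)/\kappa^2$ and $\kappa\ge1$, which proves (9). $\square$

**Lower bound in Theorem 1.** First let $\kappa<\infty$. Take $\theta$ from Lemma 5, and put

$$q=\min\{p,\ 1+pJ\},\qquad\eta=\min\{4,\ 20\sqrt{q/p}\}.$$

Lemma 5 and the bound $\|\theta\|\le4$ give $\nu\le24q/p$ and $P_\theta\{|\theta\cdot U|>\eta\}\le1/8$. The procedure accepts with probability at least $1/2$ and errs with probability at most $1/8$. Hence $P_\theta(A)\ge1/4$.

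Inequalities (8) and (9) now yield

$$\frac N{\sigma^2}\ge c\,\frac{\ell p^2}{q^2}\min\Big\{1,\frac{\kappa^2q}p\Big\},\qquad\frac N{\sigma^2}\ge c\,\frac{\ell p^2}{q^2}\min\Big\{1,\frac{\kappa^2\ell}p\Big\}.$$

When $\ell<\ell_0$, the second bound follows from the first, because $q\ge1$. Adding the two bounds gives $N/\sigma^2\ge cV(q)$.

We also have $N/\sigma^2=p^2J\ge p(q-1)$. If $q\ge2$, this is at least $pq/2$. If $q<2$, then $V(q)\ge\ell p/4\ge pq/4$. In both cases,

$$N/\sigma^2\ge c\,[pq+V(q)]\ge c\,\Phi(\kappa,\ell)$$

by Lemma 4.

An $(\infty,\alpha)$-valid procedure is valid for every finite $\kappa$. Letting $\kappa\to\infty$ proves the remaining case. $\square$

**Lower bound in Theorem 2.** The term $\Phi(\infty,\ell)$ follows from the bound just proved. In particular, $J\ge c/p$. Take $\theta$ from Lemma 5.

Suppose that $\rho>0$. With probability at least $1/2-1/8$, the reduction is at least $\rho\varepsilon^2/\beta=\rho/(8b)$ and the exceptional event in (7) does not occur. Then (6) gives $\rho\le C(1/p+J)\le CJ$. Thus $N\ge c\sigma^2\rho p^2$.

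Now suppose that $\Lambda<\infty$. If $42\Lambda\sqrt J>1/2$, then $N\ge c\sigma^2p^2/\Lambda^2$, as required. Assume instead that $42\Lambda\sqrt J\le1/2$. With probability at least $1/4$, a point with $g_\theta(\hat x)<0$ is accepted and the exceptional event in (7) does not occur. In that case $R_N\le\Lambda\|\hat x\|\le3\Lambda|\theta\cdot U|$, so

$$|\theta\cdot U|\le14p^{-1/2}+42\Lambda\sqrt J\,|\theta\cdot U|\le14p^{-1/2}+\tfrac12|\theta\cdot U| .$$

Lemma 6 therefore applies with $\eta=\min\{4,28p^{-1/2}\}$ and every finite $\kappa$. Letting $\kappa\to\infty$ in (8) gives $N\ge c\sigma^2\ell p^2\ge c\sigma^2p^2/\Lambda^2$.

The maximum of the three lower bounds is at least one third of their sum. $\square$

### 4.3 The Tuning-Free Algorithms

**Proof of Theorem 3.** We have $\sum_{i,j}\alpha_{ij}/2<\alpha$. By Lemma 2 and a union bound, with probability at least $1-\alpha$, any point returned in a stage $i$ has reduction greater than $\delta_i$. This proves validity.

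By Lemma 4, trial $(i,j)$ costs at most $C2^i(1+|j|)^{-2}\Phi(\infty,\ell_{ij})$. Moreover,

$$\ell_{ij}\le C(\ell+\log i)\big(1+\log(1+|j|)\big),$$

and $\Phi(\infty,t\ell)\le t\,\Phi(\infty,\ell)$ for $t\ge1$. Summing over $j$ shows that stage $i$ costs at most $C2^i\Phi(\infty,\ell+\log i)$.

Choose $j_*$ with $r_*/2\le2^{j_*}\Delta_0\le r_*$. Then $1+|j_*|\le C(2+|\log_2(\Delta_0\beta/\varepsilon)|)$. Let $i_*$ be the first index with $2^{i_*}\ge C\Gamma$, for a sufficiently large $C$. For $i\ge i_*$, stage $i$ includes the trial $(i,j_*)$, and that trial satisfies (4). Each such stage, once reached, ends the call with conditional probability at least $0.9$.

Stage $i_*+k$ is thus reached with probability at most $10^{-k}$. Summing the stage costs bounds the expected total by $C2^{i_*}\Phi(\infty,\ell+\log i_*)$, which is the claimed order. Note that $i_*$ does not depend on $\alpha$. $\square$

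**Proof of Theorem 4.** The second assertion follows from validity and a union bound. By Theorem 3, a call at a nonstationary center ends almost surely. It remains to treat the event that all calls end.

Let $i_k$ be the stage in which call $k$ ends. By the Borel–Cantelli lemma, almost surely $g(x^k)-g(x^{k+1})>\delta_{i_k}$ for all large $k$. Since $g$ is bounded below, $\sum_k\delta_{i_k}<\infty$, and so $i_k\to\infty$.

Fix a rational $\varepsilon>0$, and let $\beta$ and $\sigma$ be positive global bounds for the Hessian norm and for $\sigma_x$. The resulting index $i_*$ does not depend on $k$. Whenever $\|\nabla g(x^k)\|\ge\varepsilon$, the conditional probability that $i_k\le i_*$ is at least $0.9$. If this happened for infinitely many $k$, Lévy's conditional Borel–Cantelli lemma would give $i_k\le i_*$ infinitely often, almost surely. That contradicts $i_k\to\infty$. $\square$

## 5 CONCLUDING REMARKS

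This paper determined, up to absolute constants, the minimax cost of finding and certifying one descent step under independent normal noise, for $n_0\ge1$ and $\alpha\le1/8$. At a fixed level and without a Hessian bound, the cost grows as $p^{4/3}$. It is attained by a design in a random subspace of dimension about $p^{1/3}$, with a sampling radius of order $p^{1/3}$ times the step length. This separation is necessary. STRONG's decision to distinguish the sampling region from the trust region is therefore well founded, but the cheapest certified step requires sampling far beyond the step that is taken.

The results concern a single step, and we do not claim a better worst-case cost for reaching a stationary point. Our constants are too large to serve as practical settings. It remains open whether the logarithmic overhead of the tuning-free version is necessary, and how the exponents change under common random numbers or when only a few factors are active.
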